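# A Law of the Iterated Logarithm for Composite and Non-composite Passive Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the almost sure error $\Delta_n$ (smallest observed value minus global minimum) of passive algorithms for minimizing Brownian motion on $[0,1]$. For every deterministic passive algorithm, $\limsup \Delta_n\sqrt{n/\ln\ln n}$ is a non-random function $\varphi$ of the location of the minimum. We show that the functions that occur are exactly those with $\int\varphi^{-2}\le 2$, and for composite algorithms exactly those with $\int\varphi^{-2}\le 2\ln 2$. The dyadic algorithm of Al-Mharmah and Calvin attains the second bound, so under this criterion no composite algorithm improves on it. For independent, identically distributed sites with a positive density, the upper envelope of the error has the larger order $(\ln\ln n)/\sqrt n$, and we find its constant.

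**Key words:** Brownian motion, Composite algorithms, Law of the iterated logarithm, One-dimensional global optimization, Passive algorithms

## 1. Introduction

This paper concerns the performance of passive (non-adaptive) minimization algorithms along a single Brownian path. Such an algorithm is composite if its first $n$ observation sites are kept when the next one is added. A composite algorithm can run indefinitely on one objective function, and its user may stop at any time. It is therefore natural to ask what error bound holds for all large $n$ at once, and which sequence of sites makes that bound smallest.

Earlier work has mostly treated one value of $n$ at a time. Ritter [16] showed that the optimal mean error of passive algorithms has order $n^{-1/2}$. Limiting distributions and means of the normalized error were found in [3, 5, 6, 9], and the best distribution for independent sites in [1]. Al-Mharmah and Calvin [2] introduced a composite algorithm that bisects from left to right in the quantile scale of the Beta$(2/3,2/3)$ distribution. Its normalized mean error oscillates between about $0.5457$ and $0.5705$, against $0.6623$ for the best independent sampling. The closest pathwise result that we know is due to Calvin and Glynn [7]: for almost every fixed path, the normalized error of random search does not converge in distribution. Adaptive algorithms converge much faster [8] and are not considered here.

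Let $T$ be the location of the minimum and $\Delta_n$ the error after $n$ observations. We show that each deterministic passive algorithm has a non-random *error profile* $\varphi$, in the sense that

$$\limsup_{n\to\infty}\sqrt{\frac{n}{\ln\ln n}}\;\Delta_n=\varphi(T)\quad\text{a.s.}\tag{1}$$

Our main result determines all profiles. They are the functions with $\int_0^1\varphi^{-2}\le2$, and those of composite algorithms are the functions with $\int_0^1\varphi^{-2}\le2\ln2$. Under criterion (1), compositeness thus costs exactly a factor $1/\ln2\approx1.44$ in the number of observations.

The algorithm of [2] attains the bound $2\ln2$. So does its analog for any other absolutely continuous distribution, and every composite algorithm is matched or beaten on almost every path by one of these. The bound follows from a sharper inequality involving the entropy of the proportions in which new sites divide old gaps. That inequality also shows that any composite algorithm attaining the bound must asymptotically bisect.

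The constant $\ln2$ is that of de Bruijn and Erdős [4], who proved that $n$ times the largest gap of any sequence on the unit circle has upper limit at least $1/\ln2$. See [12] for recent work on their problems. Their theorem does not give ours, because the long gaps it provides may miss $T$, or contain it too rarely to affect (1). We need a weighted inequality that tolerates exceptional sets in both space and time. The use of entropy to control gaps goes back at least to Slud [17]; see also [13]. Our probabilistic tools are the path decomposition used in [2, 3] and Pitman's theorem [14]. Iterated logarithm laws for the future infimum of a one-sided Bessel process, which are related to our Lemma 3.5, appear in [11].

Section 2 fixes the notation. Section 3 establishes (1) and bounds $\varphi(t)$ in terms of the sites near $t$. Section 4 describes the algorithms and gives the main results. Two longer proofs are in the appendix.

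## 2. Notation and terminology

Let $X$ be a standard Brownian motion on $[0,1]$, with minimum $M$. The minimum is almost surely attained at a single point $T$, which has the arcsine density $\xi(t)=1/(\pi\sqrt{t(1-t)})$. In particular, a property holds at $T$ almost surely if and only if it holds at almost every $t$.

A *passive algorithm* is a sequence of non-empty, non-random sets $S_n\subset[0,1]$, where $S_n$ has at most $n$ points. It is *composite* if $S_n=\{t_1,\dots,t_n\}$ for a single sequence $t_1,t_2,\dots$, with repetitions allowed. When the sites are random and independent of $X$, our results apply conditionally on the sites. We write

$$\Delta_n=\min_{s\in S_n}X(s)-M,\qquad \delta_n(t)=\min_{s\in S_n}|s-t|,\qquad r_n=\sqrt{\frac{\ln\ln n}{n}}.$$

The logarithmic average of a sequence is

$$\langle a_n\rangle_N=\frac1{\ln N}\sum_{n=2}^N\frac{a_n}{n}.$$

A set of integers has *logarithmic density zero* if the logarithmic average of its indicator tends to $0$.

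For a composite algorithm, the points $0,1,t_1,\dots,t_{n-1}$ cut $[0,1]$ into gaps. If $t_n$ is interior to the gap $(a,b)$, put $p_n=(t_n-a)/(b-a)$; otherwise put $p_n=0$. The *splitting entropy* of the algorithm is

$$\bar I=\liminf_{N\to\infty}\langle I(p_n)\rangle_N,\qquad I(p)=-p\ln p-(1-p)\ln(1-p).\tag{2}$$

Clearly $\bar I\le\ln2$.

Let $R_1,R_2$ be independent 3-dimensional Bessel processes started at $0$. Set $R(u)=R_1(u)$ and $R(-u)=R_2(u)$ for $u\ge0$. For $0<t<1$ define

$$D_n(t)=\min_{s\in S_n}R(s-t).$$

This is the error on a model path whose minimum is at $t$. We use the conventions $1/0=\infty$ and $1/\infty=0$, and $|E|$ denotes the Lebesgue measure of $E$.

## 3. Path decomposition and error profiles

We need two known results. The first is due to Williams [18] and Fitzsimmons, Pitman and Yor [10], and is given in this form in [2, Theorem 3.2]. The second is due to Pitman [14].

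**THEOREM 3.1.** *Conditionally on $T=t$, $M=y$ and $X(1)=x$, the processes $(X(t+u)-y)_{0\le u\le1-t}$ and $(X(t-u)-y)_{0\le u\le t}$ are independent 3-dimensional Bessel bridges, from $0$ to $x-y$ and from $0$ to $-y$ respectively.*

**THEOREM 3.2.** *Let $B$ be a Brownian motion with running maximum $\bar B$. Then $2\bar B-B$ is a 3-dimensional Bessel process, and its infimum over $[u,\infty)$ is $\bar B(u)$.*

We may therefore take $R_i=2\bar B_i-B_i$ for independent Brownian motions $B_1,B_2$. Then

$$D_n(t)\ge\min\{B_1(u),B_2(u)\}\qquad\text{whenever }0\le u\le\delta_n(t).\tag{3}$$

**LEMMA 3.3.** *Fix a passive algorithm and positive numbers $c_n\to0$. For each $t\in(0,1)$, $\limsup D_n(t)/c_n$ is almost surely equal to a constant $\Lambda(t)\in[0,\infty]$. The function $\Lambda$ is Borel, and $\limsup\Delta_n/c_n=\Lambda(T)$ almost surely.*

*Proof.* For $a>0$ and a function $f$, put

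$$\Lambda_a(t,f)=\limsup_{n\to\infty}\,c_n^{-1}\min\{f(s-t):s\in S_n,\ |s-t|\le a\},$$

with $\min\emptyset=\infty$. If $f$ is bounded below by a positive constant outside $[-a,a]$, then dropping the restriction $|s-t|\le a$ does not change this quantity, because $c_n\to0$. Hence, almost surely, for every $a>0$,

$$\limsup D_n(t)/c_n=\Lambda_a(t,R),\qquad \limsup\Delta_n/c_n=\Lambda_a(T,X(T+\cdot)-M).$$

By the first identity and Blumenthal's zero-one law for $(B_1,B_2)$, the upper limit is a constant $\Lambda(t)$. It is Borel in $t$ because $\arctan\Lambda(t)=E\arctan(\limsup D_n(t)/c_n)$.

Now condition as in Theorem 3.1 and take $a<\min(t,1-t)$. On $[0,a]$, the joint law of the two bridges is absolutely continuous with respect to that of $(R_1,R_2)$. So $\Lambda_a(t,X(t+\cdot)-y)=\Lambda(t)$ with conditional probability one. ∎

The *profile* $\varphi$ of the algorithm is the function $\Lambda$ obtained with $c_n=r_n$. It satisfies (1). The next two lemmas bound it from above and below.

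**LEMMA 3.4.** *Suppose that for all large $n$ there are sites $s_n\le t\le s_n'$ in $S_n$, with $\limsup n(s_n'-s_n)\le\gamma<\infty$. Then $\varphi(t)^2\le\gamma/2$.*

*Proof.* Put

$$Z(g)=\sup\{\min(R(-a),R(b)):a,b\ge0,\ a+b\le g\}.$$

We first show that for each $\eta\in(0,1)$ there is a constant $C_\eta$ such that

$$P(Z(g)>x)\le C_\eta\exp\left(-2(1-\eta)x^2/g\right),\qquad x,g>0.\tag{4}$$

Doob's inequality for the submartingale $\exp((1-\eta)R_1(u)^2/(2a))$, $0\le u\le a$, gives

$$P\Big(\max_{[0,a]}R_1>x\Big)\le\eta^{-3/2}\exp\left(-(1-\eta)x^2/(2a)\right).$$

Fix an integer $m\ge1/\eta$. If $a+b\le g$, then $a\le a_j=jg/m$ and $b\le b_j=(m+1-j)g/m$ for some $j\in\{1,\dots,m\}$. Also $1/a_j+1/b_j\ge4/((1+\eta)g)$. By the independence of $R_1$ and $R_2$,

$$P(Z(g)>x)\le m\eta^{-3}\exp\left(-\frac{2(1-\eta)x^2}{(1+\eta)g}\right).$$

This gives (4) on replacing $\eta$ by $\eta/2$.

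Let $\theta>1$, and apply (4) with $g=\theta^{-k}$ and $x^2=(1+\eta)g\ln k/(2(1-\eta))$. The resulting bounds are summable in $k$. Since $Z$ is nondecreasing, the Borel–Cantelli lemma gives, on letting $\theta\downarrow1$ and $\eta\downarrow0$,

$$\limsup_{g\downarrow0}\frac{Z(g)^2}{g\ln\ln(1/g)}\le\frac12\quad\text{a.s.}$$

For any $\gamma'>\gamma$ we have $D_n(t)\le Z(\gamma'/n)$ for large $n$, and the lemma follows. ∎

**LEMMA 3.5.** *Let $\rho>0$. Let $K$ be the set of integers $k$ such that $n\delta_n(t)\ge\rho$ for some $n\in[2^k,2^{k+1})$. If $K$ has positive upper density, then $\varphi(t)^2\ge\rho$. Consequently, if $\rho>\varphi(t)^2$, then $\{n:n\delta_n(t)\ge\rho\}$ has logarithmic density zero.*

*Proof.* Fix $0<c<1$ and $0<\varepsilon<1-c^2$, and choose an integer $m$ with $2^{1-m}\le\varepsilon$. Some residue class modulo $m$ meets $K$ in a set $K'$ of positive upper density. For $k\in K'$, pick $n_k\in[2^k,2^{k+1})$ such that $\delta_{n_k}(t)\ge u_k:=\rho/n_k$.

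The intervals $[\varepsilon u_k,u_k]$, $k\in K'$, do not overlap. The events

$$A_k=\left\{B_i(u_k)-B_i(\varepsilon u_k)\ge c\sqrt{u_k\ln k}\ \text{ for } i=1,2\right\}$$

are therefore independent, and $P(A_k)=k^{-c^2/(1-\varepsilon)+o(1)}$. Since $c^2/(1-\varepsilon)<1$ and $K'$ has positive upper density, $\sum_{k\in K'}P(A_k)=\infty$. So infinitely many $A_k$ occur almost surely.

By the law of the iterated logarithm at $0$, $|B_i(\varepsilon u_k)|\le2\sqrt{\varepsilon u_k\ln k}$ for large $k$. Now (3) gives

$$D_{n_k}(t)\ge(c-2\sqrt\varepsilon)\sqrt{\rho\ln k/n_k}\quad\text{infinitely often.}$$

Since $\ln k\sim\ln\ln n_k$, the first assertion follows on letting $\varepsilon\downarrow0$ and then $c\uparrow1$. The second follows because each block $[2^k,2^{k+1})$ contributes at most $1$ to $\sum1/n$. ∎

## 4. Algorithms and error analysis

Let $H$ be a distribution function on $[0,1]$ with density $h$, and put $H^{-1}(u)=\min\{t:H(t)\ge u\}$. The *quantile grid* of $H$ is the non-composite algorithm $S_n=\{H^{-1}(j/n):1\le j\le n\}$.

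For a composite counterpart, list the dyadic rationals level by level, from left to right:

$$d_n=\frac{2j+1}{2^{k+1}}\qquad\text{for }n=2^k+j,\quad 0\le j<2^k.$$

The *sweep* of $H$ is the algorithm $t_n=H^{-1}(d_n)$. Let $H_\beta$ be the Beta$(2/3,2/3)$ distribution function. The algorithm of [2] is the sweep of $H_\beta$ preceded by one observation at $1$, which does not affect the profile.

We begin with a bound valid for all algorithms.

**THEOREM 4.1.** *The profile of every passive algorithm satisfies*

$$\int_0^1\varphi(t)^{-2}\,dt\le2.\tag{5}$$

*The profile of a composite algorithm with splitting entropy $\bar I$ satisfies*

$$\int_0^1\varphi(t)^{-2}\,dt\le2\bar I\le2\ln2.\tag{6}$$

The proof is in the appendix. To see why (6) is plausible, suppose that $\varphi$ is constant and that every gap at time $n$ has length at most $2\varphi^2/n$. The entropy $\sum g\ln(1/g)$ of the gap lengths is then at least $\ln n-O(1)$. On the other hand, the $n$th site increases it by at most $2\varphi^2I(p_n)/n$. This forces $2\varphi^2\bar I\ge1$. In general $\varphi$ is only measurable, and Lemma 3.5 allows long gaps at a sparse set of times that depends on the location. The proof must show that splitting those gaps gains little.

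**THEOREM 4.2.** *For almost every $t$, the profiles of the quantile grid and of the sweep of $H$ are, respectively,*

$$\varphi(t)=\frac1{\sqrt{2h(t)}}\qquad\text{and}\qquad\varphi(t)=\sqrt{\frac{1+H(t)}{2h(t)}}.\tag{7}$$

*Proof.* Let $t\in(0,1)$ be a point at which $H'(t)=h(t)>0$, and put $u=H(t)$. Then $0<u<1$. If $\alpha\le u\le\alpha'$ and $\alpha'-\alpha\to0$, then

$$H^{-1}(\alpha)\le t\le H^{-1}(\alpha'),\qquad H^{-1}(\alpha')-H^{-1}(\alpha)=\frac{\alpha'-\alpha}{h(t)+o(1)}.$$

For the quantile grid we can take $\alpha'-\alpha=1/n$. Lemma 3.4 then gives $\varphi(t)^{-2}\ge2h(t)$.

For the sweep, let $2^k\le n<2^{k+1}$ with $k$ large, and put $j=\lfloor2^ku\rfloor$. If $n<2^k+j$, then $u$ lies between two of the points $d_1,\dots,d_n$ at distance $2^{-k}\le(1+u)/n$. If $n\ge2^k+j$, that interval has been bisected, and $u$ lies between two of these points at distance $2^{-k-1}\le1/n$. Lemma 3.4 gives $\varphi(t)^{-2}\ge2h(t)/(1+H(t))$.

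Both inequalities are trivial where $h=0$, so they hold almost everywhere. Their right sides have integrals

$$\int_0^12h=2,\qquad\int_0^1\frac{2h}{1+H}=2\ln2.$$

By Theorem 4.1, both inequalities are equalities almost everywhere. ∎

Call a composite algorithm *admissible* if no composite algorithm has a profile that is at most its profile almost everywhere and strictly smaller on a set of positive measure. We can now state the main result.

**THEOREM 4.3.**

*(a) A Borel function $\psi:(0,1)\to(0,\infty]$ agrees almost everywhere with the profile of a passive algorithm if and only if $\int\psi^{-2}\le2$. It agrees almost everywhere with the profile of a composite algorithm if and only if $\int\psi^{-2}\le2\ln2$.*

*(b) For every composite algorithm there is a sweep whose profile is almost everywhere no larger.*

*(c) A composite algorithm is admissible if and only if $\int\varphi^{-2}=2\ln2$. In particular, every sweep is admissible.*

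*(d) For an admissible algorithm, $\{n:|p_n-1/2|>\varepsilon\}$ has logarithmic density zero for every $\varepsilon>0$.*

*Proof.* Necessity in (a) is Theorem 4.1. For sufficiency, first suppose that $\theta=(2\ln2)^{-1}\int\psi^{-2}$ lies in $(0,1]$. Define $H$ by

$$\ln(1+H(t))=\frac1{2\theta}\int_0^t\psi(s)^{-2}\,ds.\tag{8}$$

This is an absolutely continuous distribution function, and by (7) its sweep $(S_n)$ has profile $\sqrt\theta\,\psi$. The slowed algorithm $S_{\lceil\theta n\rceil}$ is composite. It has profile $\psi$, because $r_{\lceil\theta n\rceil}\sim r_n/\sqrt\theta$. If $\theta=0$, take $t_n=0$ for all $n$. The non-composite case is the same, with $\theta=\frac12\int\psi^{-2}$ and the quantile grid of the density $\psi^{-2}/(2\theta)$.

For (b), take $\psi=\varphi$ in (8), which gives a sweep with profile $\sqrt\theta\,\varphi\le\varphi$. If $\theta=0$, any sweep will do.

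When $\theta<1$, this sweep is strictly better on a set of positive measure. When $\theta=1$, any improvement would violate (6). This proves (c).

Finally, if $\theta=1$, then (6) forces $\langle\ln2-I(p_n)\rangle_N\to0$. The function $\ln2-I(p)$ is nonnegative, and it is bounded away from zero on $|p-1/2|>\varepsilon$. This proves (d). ∎

By (a), $\varphi$ is the profile of a passive algorithm if and only if $\varphi/\sqrt{\ln2}$ is the profile of a composite one. The theorem also solves the usual scalar optimization problems. Write $\mathcal B$ for the value of the Beta function at $(2/3,2/3)$.

**COROLLARY 4.4.** *Among composite algorithms,*

$$\min E\Big(\limsup_{n\to\infty}\frac{\Delta_n}{r_n}\Big)=\frac{\mathcal B^{3/2}}{\pi\sqrt{2\ln2}}\approx0.7955,\qquad
\min\operatorname*{ess\,sup}\varphi=\frac1{\sqrt{2\ln2}}\approx0.8493.$$

*The first minimum is attained by the sweep of $2^{H_\beta(t)}-1$, and the second by the sweep of $2^t-1$.*

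*Proof.* By Hölder's inequality,

$$\pi^{-2/3}\mathcal B=\int\xi^{2/3}\le\Big(\int\xi\varphi\Big)^{2/3}\Big(\int\varphi^{-2}\Big)^{1/3}.$$

Together with (6), this gives the first lower bound. Equality holds when $\varphi^{-2}=2(\ln2)H_\beta'$, since $H_\beta'$ is proportional to $\xi^{2/3}$. The second lower bound is immediate from (6), with equality when $\varphi^{-2}=2\ln2$. In both cases (8) gives the stated sweep. ∎

By (7), the algorithm of [2] has $E\varphi(T)=\sqrt2\,(2\sqrt2-1)\mathcal B^{3/2}/(3\pi)\approx0.8073$. The sweep of $2^t-1$ consists of the fractional parts of $\log_2(2n+1)$, which is the extremal sequence of de Bruijn and Erdős [4].

Two examples show the roles of the order of the sites and of the splitting entropy.

*Bisection in another order.* The binary van der Corput sequence also lists the dyadic rationals level by level. It inserts the point with binary expansion $0.b_1\dots b_k1$ at time $N=2^k+\sum_{i\le k}b_i2^{i-1}$. Its gaps at time $n$ are at most $2/n$, so $\varphi\le1$ by Lemma 3.4.

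Now let $t=0.b_1b_2\dots$, and fix $m\ge3$. Suppose that $b_{k-m+1}=\dots=b_{k+1}=1$ and $b_{k+2}=\dots=b_{k+m}=0$. At time $n=N-1$ we then have

$$n\ge2^{k+1}(1-2^{-m}),\qquad\delta_n(t)\ge2^{-k-1}(1-2^{1-m}).$$

For almost every $t$, such $k$ have positive density. Lemma 3.5 and $m\to\infty$ give $\varphi=1$ almost everywhere. The same points taken from left to right have profile $\sqrt{(1+t)/2}<1$. So bisection alone does not ensure admissibility.

*Kakutani's procedure.* Draw each new site uniformly from the largest current gap. Then $n$ times the largest gap tends to $2$ almost surely [15], so $\varphi\le1$. The $p_n$ are independent and uniform, so $\bar I=\int_0^1I(p)\,dp=1/2$ almost surely. By (6), $\varphi=1$ almost everywhere. Thus the first inequality in (6) can also be an equality when $\bar I<\ln2$.

We end with independent sites. In mean error, the best such algorithm is within a constant factor of the algorithm of [2]. Its almost sure upper envelope is of a larger order.

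**THEOREM 4.5.** *Let $t_1,t_2,\dots$ be independent with common density $h$, and independent of $X$. Then*

$$\limsup_{n\to\infty}\frac{\sqrt n\,\Delta_n}{\ln\ln n}=\frac1{\sqrt{8h(T)}}\quad\text{a.s.}\tag{9}$$

The proof is in the appendix. Comparing (9) with (7), the envelope of random search exceeds that of any sweep with positive density by a factor of order at least $\sqrt{\ln\ln n}$. By the second example, this loss is not a feature of all randomized composite algorithms.

## Appendix

### PROOF OF THEOREM 4.1

**A change of variable.** Fix $L\ge1$ and $\eta,\varepsilon\in(0,1/3)$, and put $w=\min(\varphi^{-2},L)$. By Lusin's theorem there is a continuous $v_0:[0,1]\to[0,L]$ with $|\{v_0\ne w\}|\le\varepsilon/L$. Let $v=\max(v_0,\varepsilon)$ and $F=\{v>\varphi^{-2}\}$. Since $F\subset\{v_0\ne w\}\cup\{v=\varepsilon\}$,

$$A:=\int_0^1v\ge\int_0^1w-\varepsilon,\qquad\int_Fv\le2\varepsilon.\tag{10}$$

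The map $V(t)=\int_0^tv$ is a homeomorphism of $[0,1]$ onto $[0,A]$. Let $U_n$ be the set of $y\in[0,A]$ at distance greater than $(1+2\eta)/n$ from $V(S_n)$.

The function $v$ is uniformly continuous and at least $\varepsilon$. Hence, for large $n$ and all $t$, the inequality $nv(t)\delta_n(t)<1+\eta$ implies $V(t)\notin U_n$. It follows that, for large $n$,

$$|U_n|\le\int_0^1v(t)\,\mathbf 1\{n\delta_n(t)\ge(1+\eta)/v(t)\}\,dt.$$

If $t\notin F$, then $(1+\eta)/v(t)>\varphi(t)^2$. By Lemma 3.5, the logarithmic average of the indicator then tends to $0$. Dominated convergence and (10) give

$$\limsup_{N\to\infty}\langle|U_n|\rangle_N\le2\varepsilon.\tag{11}$$

**Arbitrary algorithms.** The complement of $U_n$ is covered by at most $n$ intervals of length $2(1+2\eta)/n$. Thus $A\le2(1+2\eta)+|U_n|$. Averaging and using (10) and (11), we get $\int w\le2(1+2\eta)+3\varepsilon$. Letting $\varepsilon,\eta\downarrow0$ and $L\uparrow\infty$ proves (5).

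**Composite algorithms.** Put $\rho=2(1+3\eta)$. The points $V(t_1),\dots,V(t_n)$ cut $[0,A]$ into gaps. Let $\ell_n(y)$ be the length of the gap containing $y$, which is defined for all but finitely many $y$. Set

$$z_n=\ln(n\ell_n/\rho),\qquad z_n^*=\ln(n\ell_{n-1}/\rho),\qquad\lambda_n=\ln\frac n{n-1}.$$

We pass from $z_{n-1}$ to $z_n$ in two stages. First the function rises to $z_n^*=z_{n-1}+\lambda_n$. Then the new site lowers it to $z_n$ on the gap that is split.

Let $e_n=|\{z_n^*>0\}|$, the total length of the gaps at time $n-1$ that are longer than $\rho/n$. The fraction of each such gap that lies in $U_{n-1}$ is at least

$$1-\frac{(1+2\eta)n}{(1+3\eta)(n-1)},$$

which is at least $\eta/5$ for large $n$. So by (11),

$$\limsup_{N\to\infty}\langle e_n\rangle_N\le10\varepsilon/\eta.\tag{12}$$

We follow the positive and negative parts of $z_n$ separately. The effect of the $n$th site on them is measured by

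$$\alpha_n=\int_0^A\left(z_n^--(z_n^*)^-\right)\ge0,\qquad\beta_n=\int_0^A\left((z_n^*)^+-z_n^+\right)\ge0.$$

In the first stage, the integral of the negative part decreases by at least $\lambda_n(A-e_n)$, and that of the positive part increases by at most $\lambda_ne_n$. Both integrals are always nonnegative. Therefore

$$\sum_{n=2}^N\lambda_n(A-e_n)\le\int z_1^-+\sum_{n=2}^N\alpha_n,\qquad\sum_{n=2}^N\beta_n\le\int z_1^++\sum_{n=2}^N\lambda_ne_n.\tag{13}$$

With $C=\ln(1/\eta)/\ln(1+\eta)$, we claim that

$$\alpha_n\le\frac\rho n\Big[(1+\eta)I(p_n)+2\eta\ln\frac1\eta+o(1)\Big]+C\beta_n.\tag{14}$$

If no gap is split, then $\alpha_n=0$. Otherwise $V(t_n)$ divides a gap of some length $g$ into parts of lengths $qg$ and $(1-q)g$. There are two cases.

Suppose first that $g\le(1+\eta)\rho/n$. Then

$$\alpha_n\le\int(z_n^*-z_n)=gI(q).$$

The corresponding gap in $[0,1]$ has length at most $g/\varepsilon=O(1/n)$. By the uniform continuity of $v$ and its positive lower bound, $q-p_n=o(1)$. Hence $I(q)=I(p_n)+o(1)$, and (14) holds.

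Suppose next that $g>(1+\eta)\rho/n$, so that $z_n^*>\ln(1+\eta)$ on the gap. Consider either of the two parts, and write its length as $x=\sigma\rho/n$.

- If $\sigma\ge1$, the part contributes nothing to $\alpha_n$.
- If $\sigma<\eta$, it contributes $(\rho/n)\sigma\ln(1/\sigma)\le(\rho/n)\eta\ln(1/\eta)$, since $\eta<1/e$.
- If $\eta\le\sigma<1$, it contributes at most $x\ln(1/\eta)$ to $\alpha_n$ and at least $x\ln(1+\eta)$ to $\beta_n$.

Adding the contributions of the two parts gives (14) in this case too.

Since $\sum_{n=2}^N\lambda_n=\ln N$ and $\lambda_n=1/n+O(n^{-2})$, inequalities (13) and (14) yield

$$A\le(1+C)\langle e_n\rangle_N+\rho\Big[(1+\eta)\langle I(p_n)\rangle_N+2\eta\ln\frac1\eta\Big]+o(1).$$

Let $N\to\infty$ along a sequence attaining the lower limit in (2). By (10) and (12),

$$\int_0^1w\le\varepsilon+\frac{10(1+C)\varepsilon}{\eta}+2(1+3\eta)\Big[(1+\eta)\bar I+2\eta\ln\frac1\eta\Big].$$

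The constant $C$ depends only on $\eta$. Letting first $\varepsilon\downarrow0$, then $\eta\downarrow0$, and then $L\uparrow\infty$ proves (6). ∎

### PROOF OF THEOREM 4.5

Take $R$ independent of the sites, and let $H$ be the distribution function of $h$. We apply Lemma 3.3 conditionally on the sites, with $c_n=(\ln\ln n)/\sqrt n$. By Fubini's theorem, it is enough to show that

$$\limsup_{n\to\infty}D_n(t)/c_n=(8h(t))^{-1/2}\quad\text{a.s.}$$

for each $t\in(0,1)$ with $H'(t)=h(t)$. Fix such a $t$, and write $h=h(t)$ and $D_n=D_n(t)$.

**Upper bound.** We may assume $h>0$. Let $G_n$ be the distance between the nearest sites on the two sides of $t$, with $G_n=\infty$ if one side has none. When $G_n$ is finite, $D_n\le Z(G_n)$.

Fix $\eta\in(0,1/3)$ and an integer $m>2/\eta$. If $G_n>y$, then one of the intervals

$$[\,t-jy/m,\ t+(m-1-j)y/m\,],\qquad0\le j<m,$$

contains no site. There is a $y_0>0$ such that, for $y\le y_0$, a given site falls in any one of these intervals with probability at least $(1-\eta)hy$. Hence

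$$P(G_n>y)\le me^{-(1-\eta)nhy},\qquad y\le y_0.$$

With $\kappa=(1-2\eta)nh$, integration by parts gives $E(e^{\kappa G_n};G_n\le y_0)\le1+m/\eta$. By the arithmetic-geometric mean inequality,

$$\kappa G_n+\frac{2(1-\eta)x^2}{G_n}\ge(1-2\eta)x\sqrt{8nh}.$$

Applying (4) conditionally on $G_n$, we obtain

$$P(D_n>x)\le C_\eta(1+m/\eta)\,e^{-(1-2\eta)x\sqrt{8nh}}+me^{-(1-\eta)nhy_0}.$$

Let $\theta>1$, and take $n=\lceil\theta^k\rceil$ and $x=(1+\eta)\ln k/((1-2\eta)\sqrt{8nh})$. The bounds are summable in $k$. Since $D_n$ is nonincreasing, the Borel–Cantelli lemma gives $\limsup D_n/c_n\le(8h)^{-1/2}$ on letting $\theta\downarrow1$ and $\eta\downarrow0$.

**Lower bound.** Fix $h'>h$ and $0<c<1$, and put

$$n_k=(k!)^2,\qquad u_k=\frac{c\ln k}{4n_kh'},\qquad x_k=\frac{c\ln k}{\sqrt{8n_kh'}}.$$

For large $k$, a given site falls within $u_k$ of $t$ with probability at most $2h'u_k$. Let $A_k$ be the event that both of the following hold:

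- no site with index in $(n_{k-1},n_k]$ is within $u_k$ of $t$;
- $B_i(u_k)-B_i(u_{k+1})\ge x_k$ for $i=1,2$.

These events are independent. The first requirement has probability at least $(1-2h'u_k)^{n_k}=k^{-c/2+o(1)}$. The second has probability $k^{-c/2+o(1)}$, because $x_k^2/u_k=(c/2)\ln k$ and $u_{k+1}/u_k\to0$. So $\sum P(A_k)=\infty$, and infinitely many $A_k$ occur almost surely.

The probability that one of the first $n_{k-1}$ sites is within $u_k$ of $t$ is $O(k^{-2}\ln k)$, so this happens only finitely often. By the law of the iterated logarithm, $B_i(u_{k+1})=O(\sqrt{u_{k+1}\ln k})=o(x_k)$. Hence (3) gives $D_{n_k}\ge(1-o(1))x_k$ for infinitely many $k$. Since $\ln\ln n_k\sim\ln k$, we conclude that

$$\limsup_{n\to\infty}D_n/c_n\ge c/\sqrt{8h'}\quad\text{a.s.}$$

Letting $c\uparrow1$ and $h'\downarrow h$ completes the proof, including the case $h=0$. ∎
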